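# A Short Proof of Asymptotically Optimal Prediction Under Abrupt Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ding, Zhou, and Tarokh showed that exponential weighting with mixing over an ε-net attains the oracle score, even when the data generating density changes abruptly a growing number of times. We give a short, self-contained proof of their theorem, with the same algorithm, tuning, and finite-sample bound. The proof works only with scores in excess of the oracle's. One pathwise inequality gives the upper bounds. One fourth-moment recursion then gives the limits for the averaged and the randomized predictor together. No regret theorem or martingale convergence theorem is invoked. We also examine a condition that the original argument uses tacitly, namely that the averaged predictor belongs to the model class.**

***Index Terms*—Change points; Fixed share; Kinetic prediction; Metric entropy; Proper scoring rules.**

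## I. Introduction

A forecaster who pools all past observations can be badly misled by one change in their distribution. If the mean of a Gaussian sequence jumps halfway through the sample, for example, the running average is biased for the whole second half. One remedy is to locate the changes and refit after each of them, but small or short-lived changes cannot be located reliably.

Ding, Zhou, and Tarokh [1] showed that locating them is unnecessary. Their *kinetic prediction* method covers the model class by a finite net and updates a weight for each element. Their main result, [1, Theorem 2], says that the resulting average score approaches that of an oracle who knows every true density.

The update is a form of the fixed-share rule of Herbster and Warmuth [2]. Vovk [3] interpreted that rule as exponential weighting over sequences of experts, and this is the treatment in [4, Section 5.2]. Cesa-Bianchi, Gaillard, Lugosi, and Stoltz [5] gave a direct analysis by telescoping. Nets serve as experts in [6], and martingales convert regret bounds into statistical guarantees in [7].

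The proof in [1], which is the only one we know, has two halves. The first adapts the analysis in [4] through three lemmas. The second establishes a separate oracle theorem, using a second-moment envelope for the scores and a martingale strong law, and then treats randomization by a conditional variance calculation. Substituting [5] for [4] would shorten the first half but leave the second unchanged. This suggests the following question.

**(Q)** Can the whole theorem be derived directly from the update rule and the definition of a proper score?

**Contributions and outline:** We answer (Q) with two elementary lemmas. The main simplification is that, in conditional mean, the excess score of either predictor lies between zero and the weighted excess score of the net. A single one-sided estimate turns both inequalities into almost sure statements, and so replaces the entire second half of the original proof.

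Section II gives the setting. Section III states the theorem and compares the proofs. Section IV, on which the main proof does not depend, treats averaged predictors that leave the model class. All proofs are in the Appendix.

## II. Background and Problem Setup

### A. Notation

Let $(\mathscr G,d)$ be a metric space of densities, $\mathcal G\subseteq\mathscr G$ the model class, and $s(g,y)$ a real-valued score, with smaller values being better. For a horizon $T\ge2$ we observe $Y_1,\dots,Y_T$, where $Y_t$ has conditional density $g_t^*\in\mathcal G$ given the past. The observations may be dependent.

As in the examples of [1], the data generating process may vary with $T$. All horizons are defined on one probability space, and dependence on $T$ is usually suppressed. Limits are taken as $T\to\infty$.

An *ε-net* of $\mathcal G$ is a set that has an element within distance $\varepsilon$ of each $g\in\mathcal G$. Its elements are called *function bases*. We write $H_\varepsilon(\mathcal G)$ for the logarithm of the smallest size of an ε-net in $\mathscr G$. The binary entropy is $H(q)=-q\log q-(1-q)\log(1-q)$. We use the conventions $0\log0=0$ and $0^0=1$.

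### B. Assumptions and scoring rules

The following assumptions are those of [1]. Their constants do not depend on $t$ or $T$.

**Assumption 1.** *The diameter of $\mathcal G$ is at most $c<\infty$.*

**Assumption 2.** *There are nonnegative variables $Z_t=Z(Y_t)$ and constants $\lambda>0$, $a,b\ge0$ such that*
$$|s(g,Y_t)-s(\tilde g,Y_t)|\le Z_t\,d(g,\tilde g)\quad\text{for all }g,\tilde g\in\mathcal G,$$
*and $\mathbb P(Z_t>a+\delta)\le be^{-\delta/\lambda}$ for all $\delta>0$.*

**Assumption 3.** *The moments $\mathbb E\,s(g_t^*,Y_t)^2$ are uniformly bounded.*

With $C_1=\max\{1,b\}e^{a/\lambda}$, Assumption 2 gives
$$\mathbb P(Z_t>x)\le C_1e^{-x/\lambda}\qquad(x\ge0).\tag{1}$$
In particular, each moment of $Z_t$ is uniformly bounded.

**Definition 1** (Proper score). *The score is proper if, for every $t$ and $g\in\mathscr G$,*
$$\int\{s(g,y)-s(g_t^*,y)\}\,g_t^*(y)\,dy\ge0.\tag{2}$$

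We need Assumption 3 only to make the oracle's expected score finite, so that the definition in [1] can be written in the form (2).

**Definition 2** (ε-predictability). *The true densities are ε-predictable with respect to $\{M_T\}$ if, for some $\beta\in(0,1/4)$ and some deterministic sequence $\{\varepsilon_T\}$,*
$$T^\beta\varepsilon_T+\frac{M_TH_{\varepsilon_T}(\mathcal G)}{T^{1-4\beta}}\to0.\tag{3}$$

## III. Prediction Under Unknown Abrupt Changes

### A. Algorithmic description

We write Algorithm 1 of [1] with normalized weights.

> **Algorithm 1** (Kinetic prediction)
>
> **Input:** function bases $f_1,\dots,f_N$, learning parameter $\eta$, mixing parameter $\alpha$.
>
> Set $p_{1,i}=1/N$. For $t=1,\dots,T$, predict using $\boldsymbol p_t$, observe $Y_t$, and set
> $$v_{t,i}=\frac{p_{t,i}e^{-\eta s(f_i,Y_t)}}{\sum_jp_{t,j}e^{-\eta s(f_j,Y_t)}},\qquad p_{t+1,i}=(1-\alpha)v_{t,i}+\frac\alpha N.$$

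For an integer $1\le M_T\le T$, the tuning in [1] is
$$\alpha=\frac{M_T-1}{T-1},\qquad Q=M_T\log N+(T-1)H(\alpha),\qquad \eta=\sqrt{\frac{8Q}{T^{1+2\beta}}}.\tag{4}$$

For a predictor $\hat g_t$, define the excess scores
$$\ell_{t,i}=s(f_i,Y_t)-s(g_t^*,Y_t),\qquad A_t=\sum_{i=1}^Np_{t,i}\ell_{t,i},\qquad X_t=s(\hat g_t,Y_t)-s(g_t^*,Y_t).$$

### B. Theoretical analysis

The statement below spells out conditions that [1] uses in its proof. That proof applies Assumptions 1 and 2 to the bases. For Parts (iii) and (iv), it invokes [1, Theorem 1], which requires a proper score and predictors in $\mathcal G$.

**Theorem 1** ([1, Theorem 2]). *Let Assumptions 1–3 hold, and let $g_1^*,\dots,g_T^*$ change at most $M_T-1$ times. Run Algorithm 1 with the tuning (4).*

*(i) Let $\beta>0$, and let $f_1,\dots,f_N\in\mathcal G$ form an ε-net. Then*
$$\sum_{t=1}^TA_t\le\sqrt{\tfrac12T^{1+2\beta}Q}+T^{1+\beta}\varepsilon\tag{5}$$
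*with probability at least $1-C_1T\exp(-C_2T^\beta)$, where $C_2=1/(\lambda\max\{1,c\})$.*

*(ii) Under ε-predictability, bases can be chosen for each $T$ so that*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TA_t\le0\quad a.s.\tag{6}$$

*(iii) In the setting of (ii), let $s$ be proper and convex in its first argument, and let the predictor be $\hat g_t=\sum_ip_{t,i}f_i\in\mathcal G$. Then*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^TX_t=0\quad a.s.\tag{7}$$

*(iv) In the setting of (ii), let $s$ be proper, and let $\hat g_t=f_{J_t}$, where $J_t$ is drawn from $\boldsymbol p_t$ using independent randomness. Then (7) holds.*

*Proof:* See the Appendix.

**Remark 1** (Scope). Part (i) does not need the restriction $T^\beta>\max\{ca,a\}$ made in [1]. It also covers bases outside $\mathcal G$ whenever Assumptions 1 and 2 extend to them, since they can then be added to $\mathcal G$. In Part (iii), membership $\hat g_t\in\mathcal G$ is automatic for a convex model class. Section IV shows that this condition cannot simply be deleted, and gives ways to obtain (7) without it.

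**Remark 2** (Relation with earlier proofs). The techniques behind our two lemmas are classical. Lemma 1 follows the weight of one comparison sequence, as in [2], using the normalized one-step inequality of [5, Lemma 1]. Lemma 2 is a one-sided form of Cantelli's fourth-moment argument [8]. Related martingale moment bounds appear in [9], [10], and finer results for arrays in [11].

The savings come from how the lemmas are used.

- The variables $Z_t$ stay in the pathwise bound, so one event controls both the learning error and the discretization error.
- Excess scores are bounded by $cZ_t$, so no moment envelope for the scores themselves is needed.
- Lemma 2 requires only an inequality for conditional means. It therefore handles properness, convexity, and randomization alike, with no centering or variance decomposition.

Lemma 2 also closes a gap. The net and the tuning change with $T$, so the excess scores form a triangular array. The strong law for a single martingale, used in [1], does not directly apply to such an array.

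## IV. Averaged Predictors Outside the Model Class

If $\mathcal G$ is not convex, the average $\sum_ip_{t,i}f_i$ may lie in $\mathscr G\setminus\mathcal G$, where Assumption 2 gives no control. The same two lemmas still yield the following.

**Proposition 1.** *Keep the hypotheses of Theorem 1(iii), but allow $\hat g_t\in\mathscr G\setminus\mathcal G$.*

*(a) We have $\limsup T^{-1}\sum_tX_t\le0$ almost surely, and $T^{-1}\sum_tX_t\to0$ in probability.*

*(b) The almost sure limit (7) holds for each of the three proper scores listed in [1, Section II-C]:*
$$-\log g(y),\qquad\Big(y-\int xg(x)\,dx\Big)^2,\qquad-g(y)+\frac12\int g(x)^2dx.$$

*(c) Suppose the data form one infinite sequence. Then (7) holds for every convex proper score, provided that at horizon $T$ we use the bases and tuning of the horizon $2^{\lceil\log_2T\rceil}$.*

The proof in [1] allows arbitrary minimal $\varepsilon_T$-nets and uses (4) without rounding. For that procedure, some restriction on the averaged predictor is necessary.

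**Proposition 2.** *There are i.i.d. data, a convex proper score, and minimal $\varepsilon_T$-nets in $\mathcal G$ such that Assumptions 1–3 and (3) hold, but the averaged predictor with tuning (4) satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TX_t\le-1\quad a.s.$$
*If a fresh sample is drawn for each horizon, this can happen even for a two-element model class.*

*Proof:* Both propositions are proved in the Appendix.

## V. Conclusion

The optimality of kinetic prediction follows from two facts: a normalized weight never exceeds one, and a proper score has nonnegative expected excess. The first gives the finite-sample bound, and a fourth-moment recursion combines it with the second to give the almost sure limits. For averages outside the model class, we do not know whether specially chosen nets can always replace the rounding in Proposition 1(c).

## Appendix: Technical Proofs

### Proofs for Section III

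**Lemma 1.** *In the setting of Theorem 1(i), let $N\ge2$. For every realization and every $\tau\le T$,*
$$\sum_{t=1}^\tau A_t\le\frac Q\eta+\sum_{t=1}^\tau\Big(\frac{\eta c^2Z_t^2}8+\varepsilon Z_t\Big).\tag{8}$$

*Proof:* Let $i_t$ be the first index with $d(f_{i_t},g_t^*)\le\varepsilon$, so that $\ell_{t,i_t}\le\varepsilon Z_t$. We follow the weight of $i_t$ through the two updates.

Put $\varphi(x)=\log\sum_jp_{t,j}e^{-x\ell_{t,j}}$. Then $\varphi(0)=0$ and $\varphi'(0)=-A_t$. Moreover, $\varphi''(x)$ is the variance of a distribution on the numbers $\ell_{t,j}$. These lie in an interval of length $cZ_t$, so $\varphi''\le c^2Z_t^2/4$. Taylor's formula gives Hoeffding's bound [12], $\varphi(\eta)\le-\eta A_t+\eta^2c^2Z_t^2/8$. The oracle's score cancels in the normalization of $v_{t,i}$, and hence
$$v_{t,i_t}=p_{t,i_t}e^{-\eta\ell_{t,i_t}-\varphi(\eta)}\ge p_{t,i_t}e^{\eta r_t},\qquad r_t=A_t-\frac{\eta c^2Z_t^2}8-\varepsilon Z_t.\tag{9}$$

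Mark exactly $M_T-1$ times in $\{1,\dots,T-1\}$, including every $t$ with $i_{t+1}\ne i_t$. Let $\kappa_t=\alpha/N$ at marked times and $\kappa_t=1-\alpha$ otherwise. The mixing step and (4) give
$$p_{t+1,i_{t+1}}\ge\kappa_tv_{t,i_t},\qquad\frac1N\prod_{t=1}^{T-1}\kappa_t=\frac{\alpha^{M_T-1}(1-\alpha)^{T-M_T}}{N^{M_T}}=e^{-Q}.\tag{10}$$

Start from $p_{1,i_1}=1/N$ and apply (9) and (10) alternately. Since every $\kappa_t\le1$,
$$1\ge v_{\tau,i_\tau}\ge\exp\Big(-Q+\eta\sum_{t=1}^\tau r_t\Big).$$
Taking logarithms gives (8). ∎

**Lemma 2.** *For each $T$, let $D_1,\dots,D_T$ be adapted to a filtration $(\mathcal F_t)$. Both the variables and the filtration may depend on $T$. Suppose that $\mathbb E(D_t\mid\mathcal F_{t-1})\le0$ and $\mathbb ED_t^4\le K^2$ for a fixed $K>0$. Then*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TD_t\le0\quad a.s.$$

*Proof:* Let $u_t=\max\{0,D_1+\dots+D_t\}$ and $m_t=\mathbb Eu_t^4$, with $u_0=0$. We have $u_t\le|u_{t-1}+D_t|$. Expanding the fourth power and using $4uD^3\le2u^2D^2+2D^4$ gives
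$$u_t^4\le u_{t-1}^4+4u_{t-1}^3D_t+8u_{t-1}^2D_t^2+3D_t^4.$$
The second term on the right has nonpositive mean. By the Cauchy–Schwarz inequality,
$$m_t\le m_{t-1}+8K\sqrt{m_{t-1}}+3K^2\le\big(\sqrt{m_{t-1}}+4K\big)^2.$$
Thus $m_T\le16K^2T^2$. The series $\sum_T(u_T/T)^4$ therefore has finite mean, so its terms tend to zero almost surely. ∎

**Proof of Theorem 1**

(i) By (1) and the union bound, the event
$$\Omega_T=\big\{\max\{1,c\}\,Z_t\le T^\beta\text{ for all }t\le T\big\}$$
has probability at least $1-C_1T\exp(-C_2T^\beta)$. If $N\ge2$, Lemma 1 shows that on $\Omega_T$
$$\sum_{t=1}^TA_t\le\frac Q\eta+\frac{\eta T^{1+2\beta}}8+T^{1+\beta}\varepsilon,$$
which is (5) by the choice of $\eta$. If $N=1$, then $A_t\le\varepsilon Z_t$, so (5) holds on $\Omega_T$ even without the square root.

(ii) Take a smallest $\varepsilon_T$-net, and replace each element by a point of $\mathcal G$ within distance $\varepsilon_T$ of it. This gives a $2\varepsilon_T$-net $f_1,\dots,f_N$ in $\mathcal G$, possibly with repetitions, with $\log N=H_{\varepsilon_T}(\mathcal G)$. By (3), the last term of (5) is $o(T)$.

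The square root is needed only at horizons with $N\ge2$. At these horizons, the inequality $H(q)\le q\log(e/q)$ and (3) give
$$Q\le M_T\log(eNT)=O(T^{1-4\beta}\log T),\tag{11}$$
so the square root is also $o(T)$. By the Borel–Cantelli lemma, almost surely $\Omega_T$ holds for all large $T$. This proves (6).

(iii) and (iv) Let $\mathcal F_t$ be generated by the observations and random draws up to time $t$. For either predictor we have $|X_t|,|A_t|\le cZ_t$ and
$$0\le\mathbb E(X_t\mid\mathcal F_{t-1})\le\mathbb E(A_t\mid\mathcal F_{t-1}).\tag{12}$$
The first inequality follows from (2), because $Y_t$ has density $g_t^*$ given $\mathcal F_{t-1}$ and $\hat g_t$. The second holds in (iii) because convexity gives $X_t\le A_t$. In (iv) it is an equality, because $J_t$ has law $\boldsymbol p_t$ given $\mathcal F_{t-1}$ and $Y_t$.

By (1) and (12), Lemma 2 applies to both $D_t=-X_t$ and $D_t=X_t-A_t$. Together with (6), this gives, almost surely,
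$$0\le\liminf\frac1T\sum_{t=1}^TX_t\le\limsup\frac1T\sum_{t=1}^TX_t\le\limsup\frac1T\sum_{t=1}^TA_t\le0.$$
This is (7). ∎

### Proofs for Section IV

**Proof of Proposition 1**

Put $\Delta_t=A_t-X_t$, which is nonnegative by convexity. The inequalities (12) did not use $\hat g_t\in\mathcal G$, so
$$0\le\mathbb E(\Delta_t\mid\mathcal F_{t-1})\le\mathbb E(A_t\mid\mathcal F_{t-1}).\tag{13}$$

(a) The first claim follows from $X_t\le A_t$ and (6). Lemma 2 with $D_t=-A_t$, combined with (6), gives $T^{-1}\sum_tA_t\to0$ almost surely. Now take expectations in (8), or in $A_t\le\varepsilon Z_t$ if $N=1$. By (3), (4), (11), and (13),
$$\mathbb E\,\frac1T\sum_{t=1}^T\Delta_t\le\mathbb E\,\frac1T\sum_{t=1}^TA_t=O\big(T^{-\beta}\sqrt{\log T}\big).\tag{14}$$
Markov's inequality gives the second claim.

(b) The proof of Theorem 1(iii) used $\hat g_t\in\mathcal G$ only to bound $\mathbb EX_t^4$. For the logarithmic score, $\min_i\ell_{t,i}\le X_t\le A_t$, so $|X_t|\le cZ_t$.

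For the other two scores, the terms involving $Y_t$ cancel in $\Delta_t$. Thus $\Delta_t$ is $\mathcal F_{t-1}$-measurable, and (13) gives $0\le\Delta_t\le c\,\mathbb E(Z_t\mid\mathcal F_{t-1})$. The fourth moments of $X_t=A_t-\Delta_t$ are again uniformly bounded.

(c) Let $n=2^{\lceil\log_2T\rceil}<2T$. The run at horizon $T$ consists of the first $T$ steps of the run at horizon $n$. On $\Omega_n$, the argument for (6), with Lemma 1 stopped at $\tau=T$, gives $\sum_{t\le T}A_t\le o(n)$. Lemma 2 with $D_t=-A_t$ then shows that $T^{-1}\sum_{t\le T}A_t\to0$ almost surely. Finally,
$$0\le\frac1T\sum_{t=1}^T\Delta_t\le\frac2n\sum_{t=1}^n\Delta_t.$$
By (14), the means of the right side are summable over the powers of two, so it tends to zero almost surely. ∎

**Proof of Proposition 2**

Let $U=(U_1,U_2,\dots)$ have i.i.d. coordinates with $\mathbb P(U_m>x)=(4x)^{-4/3}$ for $x\ge1/4$. Then $\mathbb EU_m=1$. An observation is a triple $(k,j,u)$ with $k\ge1$ an integer and $j\in\{0,1\}$. The reference measure is counting measure in $(k,j)$ times the law of $U$.

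Let $\mathscr G$ consist of the finitely supported probability vectors $q=(q_{k,j})$, viewed as densities that do not depend on $u$. Let $\mathcal G$ consist of the unit vectors $e_{k,j}$. Set $d(e_{k,j},e_{k',j})=2^{-\min\{k,k'\}}$ for $k\ne k'$, and give all other distinct pairs distance one. This is an ultrametric. Define
$$s\big(q,(k,j,u)\big)=\sum_mq_{m,1-j}-\sum_mu_m\min\{q_{m,0},q_{m,1}\}.$$

The score is convex in $q$. Under the true density $e_{k,j}$, its mean is nonnegative and vanishes at $q=e_{k,j}$, so it is proper. On $\mathcal G$ it is the indicator of a wrong label $j$. Hence Assumptions 1–3 hold with $c=Z_t=1$.

Take $g_t^*=e_{1,0}$, $M_T=1$, $\beta=1/8$, and $\varepsilon_T=1/T$. The vectors $e_{k,j}$ with $k<\log_2T$ or $k=T$ form a minimal $\varepsilon_T$-net, of size $N=2\lceil\log_2T\rceil$. Thus (3) holds, $\alpha=0$, and $\eta=T^{-5/8}\sqrt{8\log N}$. For large $T$ and all $t\le\sqrt T$, every weight satisfies $p_{t,i}\ge e^{-\eta t}/N\ge1/(2N)$.

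Write $U_{t,m}$ for the $m$th coordinate of $U$ in the observation $Y_t$. We always have $X_t\le1$. For large $T$ and $t\le\sqrt T$, we also have $X_t\le1-U_{t,T}/(2N)$. Therefore $\sum_{t\le T}X_t\le-T$ on the event
$$E_T=\{U_{t,T}>4NT\text{ for some }t\le\sqrt T\}.$$
These events involve different coordinates, so they are independent. Their probabilities are of order $T^{1/2}(NT)^{-4/3}$, which is not summable. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely.

For the last assertion, take $\mathcal G=\{e_{1,0},e_{1,1}\}$, which is its own only minimal $\varepsilon_T$-net, and draw an independent sample for each $T$. The same calculation applies with $N=2$ and $U_{t,1}$ in place of $U_{t,T}$. ∎
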